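# LOGARITHMIC SOLVABILITY THRESHOLDS FOR REGULARIZED MULTIVALUED VARIATIONAL INEQUALITIES ON THREE CLASSES OF INTEGER SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the regularization constant $\gamma$ must be for a regularized multivalued equilibrium problem of variational inequality type to have a solution on a set $K\subset\mathbb Z^n$. For a convex-valued operator with Hausdorff–Lipschitz constant $L$ on a finite integer box, $\gamma=2L\lceil\log_2(n+1)\rceil$ suffices, without monotonicity. The same order suffices on vertex sets of subdivisions whose $k$-cells have diameter $O(\sqrt k)$, and it is optimal for that larger class. For arbitrary compact values, a finite algorithm attains the optimal order $\log n$ on integrally convex sets under a contraction condition with fixed parameters, and on all subsets of $\{0,1\}^n$ under Lipschitz continuity alone. For single-valued $L$-Lipschitz operators on subsets of $\{0,1\}^n$, the worst-case threshold is exactly $\frac{L}{2n}\sum_{k=1}^n\csc\frac{(2k-1)\pi}{2n}$.

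*2010 Mathematics Subject Classification:* 47H04; 47J20; 47J25; 49J40; 90C10

*Keywords:* regularized multivalued equilibrium problems, prox-regularity, integrally convex sets, auxiliary principle technique, discrete fixed point theorems

## 1. INTRODUCTION

Equilibrium problems provide a common language for variational inequalities, fixed point problems and noncooperative games [5]. Their existence theory rests on convexity of the feasible set. When decisions are indivisible, convexity is lost, and even a monotone affine problem may have no solution. One remedy is to charge a cost $\gamma\|v-u\|^2$ for moving from $u$ to $v$. The resulting notion of equilibrium is informative only when $\gamma$ is small.

Noor [18] studied multivalued equilibrium problems with such a term on uniformly prox-regular sets, a class that contains every nonempty subset of $\mathbb Z^n$. Ansari, Balooee and Petruşel [1] identified errors in that work and proposed modified algorithms for Hausdorff–Lipschitz operators. Their Example 2 shows that, on a disconnected set, the solutions depend on the ratio between the bifunction and the regularizing term. Their convergence theorems assume that a solution exists. This leaves the question of which ratios guarantee one.

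On an integer box, solving the continuous relaxation and rounding gives a constant of order $L\sqrt n$, where $L$ is the Euclidean Lipschitz constant. Discrete fixed point theorems on integrally convex sets [12] give exact solutions, but under sign conditions that Lipschitz operators need not satisfy. The proximal methods of [6] require a potential, and the branching method of [21] finds equilibria when they exist. Azrieli and Shmaya [2] use random rounding to obtain pure equilibria of binary games with error $O(\delta\sqrt{n\log n})$, where $\delta$ bounds the influence of one player on another.

For *affine* operators on boxes, discrepancy theory applies through the rounding lemma of [15]. Partial colouring [4, 22] gives $O(L\log n)$, Banaszczyk's theorem [3] gives $O(L\sqrt{\log n})$, and the recent proof of the Komlós conjecture [11, 13] gives $O(L)$. These arguments use linearity. To our knowledge, no polylogarithmic bound has been published for nonlinear or multivalued Lipschitz operators.

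The purpose of this paper is to prove three such bounds for problems of variational inequality type.

- Theorem 1 treats convex-valued Lipschitz operators on finite sets that admit a subdivision with small cells, such as boxes and integer polymatroids. It needs no monotonicity.
- Theorem 2 treats arbitrary compact values on integrally convex sets under a contraction condition, and gives a finite algorithm. On subsets of $\{0,1\}^n$, Lipschitz continuity alone suffices (Corollary 2).
- Theorem 3 determines, for every $n$, the exact worst-case threshold for single-valued Lipschitz operators on subsets of $\{0,1\}^n$. The same number is the threshold for termination of the projection method.

None of these bounds on $\gamma$ depends on the diameter of the set or on the size of the operator's values. The order $\log n$ is optimal for each of the three classes. We do not claim that Theorem 1 is optimal for boxes alone, where the affine results above are stronger.

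## 2. NOTATIONS AND PRELIMINARIES

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\|\cdot\|_1$ for the $\ell_1$-norm. The coordinate vectors are $\mathbf e_i$, their sum is $\mathbf 1$, and $Q=[-1,1]^n$. The family of nonempty compact subsets of $\mathbb R^n$ is $C(\mathbb R^n)$, and $M$ is the Hausdorff metric on it.

The set $K\subset\mathbb R^n$ is always nonempty and closed, and $P_K(x)$ is the set of its points nearest to $x$. For $u\in K$, let
$$N(u)=\{\nu:\langle\nu,v-u\rangle\le0\ \text{ for all }v\in K\}$$
be the normal cone of $\operatorname{conv}K$ at $u$.

**Definition 1** ([19]). The set $K$ is *uniformly $r$-prox-regular* if $\langle\zeta,v-u\rangle\le\frac1{2r}\|v-u\|^2$ for all $u,v\in K$ and every unit proximal normal $\zeta$ to $K$ at $u$.

Every $K\subset\mathbb Z^n$ has this property with $r=1/2$, because
$$\|d\|\le\|d\|_1\le\|d\|^2,\qquad d\in\mathbb Z^n.\tag{2.1}$$

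**Definition 2.** An operator $T:K\to C(\mathbb R^n)$ is *$M$-Lipschitz with constant $L>0$* if $M(T(u),T(v))\le L\|u-v\|$ for all $u,v\in K$.

**Lemma 1** ([17]). *If $A,B\in C(\mathbb R^n)$ and $a\in A$, then every $b\in P_B(a)$ satisfies $\|a-b\|\le M(A,B)$.*

A *subdivision* of a polytope $X$ is a finite family of polytopes, called cells, whose union is $X$. It contains the nonempty faces of its members, and two cells that meet do so in a common face.

**Definition 3.** Let $h>0$. A finite set $K$ is *$h$-fine* if it is the vertex set of a subdivision of $\operatorname{conv}K$ in which every cell of dimension $k$ has diameter at most $h\sqrt k$.

**Lemma 2.** *A product of $h$-fine sets is $h$-fine. A finite integer box is $1$-fine. The set of integer points of a bounded integral generalized polymatroid is $\sqrt2$-fine.*

*Proof.* For the first two assertions, use products of cells and faces of unit lattice cubes, respectively.

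A nonempty intersection of an integral generalized polymatroid with a unit lattice cube is an integer polytope whose edges are parallel to vectors $\mathbf e_i$ or $\mathbf e_i-\mathbf e_j$; see [9] and [16, Chapter 4]. Take the faces of these intersections as cells. The direction space of a $k$-cell is spanned by $k$ edge directions. Hence at most $2k$ coordinates vary on the cell, each by at most $1$. □

The last class includes the integer solutions of $v\ge0$, $\sum_iv_i=b$ for $b\in\mathbb N$, and the incidence vectors of the bases of a matroid.

**Definition 4** ([7]). A set $K\subset\mathbb Z^n$ is *integrally convex* if every $x\in\operatorname{conv}K$ is a convex combination of points $v\in K$ with $|v_i-x_i|<1$ for all $i$.

Integer boxes, the sets of integer flows in networks with integer data, and all nonempty subsets of $\{0,1\}^n$ are integrally convex. So are products of such sets.

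**Lemma 3.** *Let $K$ be integrally convex, and let $u$ minimize $\sum_if_i(v_i)$ over $K$, where the $f_i:\mathbb R\to\mathbb R$ are convex. Then there is a vector $y$ with $-y\in N(u)$ and*
$$f_i(u_i)-f_i(u_i-1)\le y_i\le f_i(u_i+1)-f_i(u_i),\qquad i=1,\dots,n.$$

*Proof.* Replace each $f_i$ by its piecewise linear interpolant at the integers. The resulting sum is convex and is affine on each unit lattice cube. By Definition 4, $u$ minimizes it over $\operatorname{conv}K$. The assertion is the optimality condition for this convex problem. □

## 3. REGULARIZED MULTIVALUED PROBLEMS ON INTEGER SETS

Let $K\subset\mathbb Z^n$, $T:K\to C(\mathbb R^n)$ and $\gamma>0$. We consider the problem of finding $u\in K$ and $\xi\in T(u)$ such that
$$\langle\xi,v-u\rangle+\gamma\|v-u\|^2\ge0,\qquad\forall v\in K.\tag{3.1}$$
This is problem (3.19) of [1] with $g=I$, the operator $u\mapsto T(u)\times\{u\}$ and the bifunction $F((\xi,u),v)=\langle\xi,v-u\rangle$. The constant in [1] is $1/(2r)$, and varying $\gamma$ amounts to rescaling $T$. A solution of (3.1) also solves the problem for every larger bifunction, in particular for one that is convex in $v$, vanishes at $v=u$ and has $\xi$ as a subgradient there.

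By (2.1), the pair $(u,\xi)$ solves (3.1) whenever
$$-\xi\in N(u)+\gamma Q.\tag{3.2}$$

Our first existence theorem follows from a covering property. Its proof uses the normal map of Robinson [20], passage to lower-dimensional skeleta as in [8], and the halving schedule of partial colouring [4, 22]. Each halving has a large effect on only a few coordinates of the operator. We show that these are too few for the ambiguities of rounding to affect a generic value.

**Proposition 1.** *Let $K\subset\mathbb R^n$ be $h$-fine, and let $T:K\to C(\mathbb R^n)$ be convex-valued and $M$-Lipschitz with constant $L$. Put $J=\lceil\log_2(n+1)\rceil$. Then*
$$\bigcup_{u\in K}\bigl(T(u)+N(u)+2hLJ\,Q\bigr)=\mathbb R^n.\tag{3.3}$$

*Proof.* **Step 1: the sets where rounding is ambiguous.** Let $\Pi$ be the projection onto $X=\operatorname{conv}K$, and fix a subdivision as in Definition 3. Let $b_\sigma$ be the barycentre of the cell $\sigma$. The barycentric subdivision gives a representation
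$$\Pi x=\sum_\sigma t_\sigma(x)b_\sigma,\qquad t_\sigma\ge0,\qquad\sum_\sigma t_\sigma=1.$$
The functions $t_\sigma$ are Lipschitz on $\mathbb R^n$. Call $\sigma$ *active* at $x$ if $t_\sigma(x)>0$. The active cells form a chain under inclusion.

For $0\le j\le J$, put
$$s_j(x)=\sum_{\dim\sigma<2^j}t_\sigma(x),\qquad Z_j=\{x:s_j(x)=0\}.$$
These sets are closed, and $Z_0\supset Z_1\supset\dots\supset Z_J=\emptyset$.

Let $X'$ be the face of $X$ whose relative interior contains $\Pi x$, and let $f=\dim X'$. The barycentre of every active cell lies in $X'$, so the cell itself does. The vector $x-\Pi x$ is orthogonal to the direction space of $X'$, and therefore
$$x-\Pi x\in N(u)\quad\text{for every vertex $u$ of an active cell.}\tag{3.4}$$

If $x\in Z_j$, the dimensions of the active cells are distinct integers in $[2^j,f]$. Thus $\Pi x$ lies in a simplex of the barycentric subdivision of dimension at most $f-2^j$. The vector $x-\Pi x$ lies in a subspace of dimension $n-f$ determined by $X'$. Consequently,
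$$Z_j\text{ lies in finitely many affine subspaces of dimension at most }n-2^j.\tag{3.5}$$

**Step 2: selections.** Choose a vertex $u_\sigma$ of each cell, and let $p_\sigma$ be the projection onto $T(u_\sigma)$. Given $x\notin Z_j$, choose independent random cells $\sigma_J,\dots,\sigma_j$ with
$$\mathbb P(\sigma_i=\sigma)=t_\sigma(x)/s_i(x),\qquad\dim\sigma<2^i.$$
Define
$$\zeta_J=p_{\sigma_J}(0),\qquad\zeta_i=p_{\sigma_i}(\zeta_{i+1})\quad(j\le i<J),\qquad\xi_j(x)=\mathbb E\,\zeta_j.$$
The function $\xi_j$ is a polynomial in the above probabilities with fixed vector coefficients. It is therefore bounded and locally Lipschitz outside $Z_j$.

For $j<J$, the cells $\sigma_j$ and $\sigma_{j+1}$ are nested, and both have dimension less than $2^{j+1}$. Lemma 1 and Definition 3 give
$$\|\xi_j(x)-\xi_{j+1}(x)\|^2<h^2L^22^{j+1},\qquad x\notin Z_j.\tag{3.6}$$
If $x\notin Z_0$, exactly one $0$-cell $\{u(x)\}$ is active. Since $T(u(x))$ is convex,
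$$\xi_0(x)\in T(u(x)).\tag{3.7}$$

**Step 3: a null set of exceptional values.** Let $c$ be the coordinatewise truncation to $[-2hL,2hL]$. For $j<J$, define outside $Z_j$
$$w_j=\xi_j-\xi_{j+1}-c(\xi_j-\xi_{j+1}).$$
By (3.6), $w_j(x)$ has fewer than $2^{j-1}$ nonzero coordinates. Hence every linear combination of those vectors among $w_0(x),\dots,w_j(x)$ that are defined belongs to the closed set
$$\Sigma_j=\{z:z\text{ has fewer than }2^j\text{ nonzero coordinates}\}.$$

Put
$$G_j(x)=x-\Pi x+\xi_J(x)+\sum_{i=j}^{J-1}w_i(x),\qquad x\notin Z_j,$$
and
$$E=\bigcup_{j=0}^{J-1}\bigl(G_{j+1}(Z_j\setminus Z_{j+1})+\Sigma_j\bigr).$$
The set $\Sigma_j$ is a finite union of subspaces of dimension at most $2^j-1$. By (3.5), $E$ is contained in finitely many locally Lipschitz images of open subsets of affine spaces of dimension at most
$$(n-2^j)+(2^j-1)=n-1.$$
Thus $E$ has Lebesgue measure zero.

**Step 4: the fixed point argument.** Fix $y\notin E$. For $\delta>0$, define
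$$G^\delta(x)=x-\Pi x+\xi_J(x)+\sum_{i=0}^{J-1}\min\{1,s_i(x)/\delta\}\,w_i(x),$$
where the $i$th summand is zero on $Z_i$. Each $w_i$ is bounded, so $G^\delta$ is continuous on $\mathbb R^n$, and $G^\delta-I$ is bounded uniformly in $\delta$.

Brouwer's theorem, applied to $x\mapsto y+x-G^\delta(x)$ on a large ball, gives uniformly bounded points $x_\delta$ with $G^\delta(x_\delta)=y$. Along some sequence $\delta\to0$, they converge to a point $x$.

Suppose that $x\in Z_0$, and let $j<J$ be the largest index with $x\in Z_j$. For $i>j$ we have $s_i(x)>0$, so the $i$th cutoff factor at $x_\delta$ eventually equals $1$. Hence $y-G_{j+1}(x_\delta)\in\Sigma_j$. In the limit, $y-G_{j+1}(x)\in\Sigma_j$, which contradicts $y\notin E$.

Therefore $x\notin Z_0$. All cutoff factors eventually equal $1$, and
$$y=G_0(x)=x-\Pi x+\xi_0(x)-\sum_{i=0}^{J-1}c\bigl(\xi_i(x)-\xi_{i+1}(x)\bigr).$$
By (3.4) and (3.7), $y$ belongs to the union in (3.3). This union is closed and contains almost every point, so it equals $\mathbb R^n$. □

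**Theorem 1.** *Let $K\subset\mathbb Z^n$ be $h$-fine, and let $T:K\to C(\mathbb R^n)$ be convex-valued and $M$-Lipschitz with constant $L$. Then (3.1) has a solution whenever*
$$\gamma\ge2hL\lceil\log_2(n+1)\rceil.$$

*Proof.* The origin belongs to the union in (3.3), which gives (3.2). □

One consequence is a discrete form of the Brouwer–Kakutani theorem.

**Corollary 1.** *Let $K$ be a finite integer box. Let $\Phi$ assign to each point of $K$ a nonempty compact convex subset of $\operatorname{conv}K$, and suppose that $\Phi$ is $M$-Lipschitz with constant $L$. Then there are $u\in K$ and $w\in\Phi(u)$ with*
$$\max_i|w_i-u_i|\le2(1+L)\lceil\log_2(n+1)\rceil.$$

*Proof.* Apply Theorem 1 to $T=I-\Phi$, and write $\xi=u-w$. If $w_i\ne u_i$, then $u+\operatorname{sign}(w_i-u_i)\mathbf e_i\in K$. Use this point in (3.1). □

The logarithm in Theorem 1 is necessary for the class of $9$-fine sets, even for monotone linear operators.

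**Example 1.** Let $\ell\ge1$, $m=2^\ell$ and $a_j=\lfloor\log_2(m/j)\rfloor$ for $1\le j\le m$. Let $K_1\subset\mathbb Z^m$ consist of the signed permutations of $a$. These points lie on a sphere, so they are the vertices of their convex hull. We show that the faces of this hull satisfy Definition 3 with $h=9$.

By symmetry, it suffices to consider a face maximizing $\langle y,\cdot\rangle$ with $y_1\ge\dots\ge y_m\ge0$. By the rearrangement inequality, the face is a product over the maximal blocks on which $y$ is constant. The factor of a block is the convex hull of the permutations of the corresponding entries of $a$, with arbitrary signs if $y$ vanishes on the block.

Consider a block $\{s+1,\dots,s+b\}$. Its factor is a point or has dimension at least $\max\{1,b-1\}\ge b/2$. Every vertex of the factor has the same squared distance from the constant vector with entries $a_{s+b}$. This also holds for a signed block, which ends with $a_m=0$. The squared distance is
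$$\sum_{i=1}^b(a_{s+i}-a_{s+b})^2\le\sum_{i=1}^b\Bigl(1+\log_2\frac bi\Bigr)^2\le b\int_0^1(1-\log_2t)^2\,dt<9b.$$
So the squared diameter of each factor is at most $72$ times its dimension, and $K_1$ is $9$-fine.

Now take $n=2m$ and
$$K=K_1\times\{-2\ell^2,\dots,2\ell^2\}^m,\qquad T(x,z)=(z,-x).$$
The set $K$ is $9$-fine, and $T$ is a monotone linear isometry. Suppose that $(x,z)$ solves (3.1) with $\gamma<\ell$. Some coordinate satisfies $|x_i|=\ell$, and by symmetry we may assume $x_i=\ell$.

If $z_i<2\ell^2$, increasing $z_i$ by one gives the value $-\ell+\gamma<0$ in (3.1). If $z_i=2\ell^2$, changing the sign of $x_i$ gives $-4\ell^3+4\gamma\ell^2<0$. Thus there is no solution for $\gamma<\log_2(n/2)$.

Integral convexity cannot replace the condition on the cells.

**Example 2.** Let $n=m+1$ with $m\ge1$, and put
$$K=\{-m,\dots,m\}\times\{0,\mathbf 1\}\subset\mathbb Z\times\mathbb Z^m,\qquad T(x,z)=\frac1{\sqrt m}\Bigl(\langle z,\mathbf 1\rangle-\frac m2,\,-x\mathbf 1\Bigr).$$
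The set is integrally convex, and $T$ is monotone and $1$-Lipschitz. If $\gamma<\sqrt m/2$, unit changes of $x$ exclude every point except $(m,0)$ and $(-m,\mathbf 1)$. At either of these, switching $z$ gives $-m^{3/2}+\gamma m<0$. So (3.1) has no solution.

A strong form of monotonicity restores the logarithmic bound on integrally convex sets, and it also allows nonconvex values. We assume that, for some $\rho>0$ and $q\in(0,1)$,
$$M\bigl(u-\rho T(u),\,v-\rho T(v)\bigr)\le q\|u-v\|,\qquad\forall u,v\in K.\tag{3.8}$$
For instance, let $T$ be $M$-Lipschitz with constant $L$ and strongly monotone with modulus $\beta\in(0,L)$. Lemma 1 then gives (3.8) with $\rho=\beta/L^2$ and $q=(1-\beta^2/L^2)^{1/2}$.

For $u\in K$, $\xi\in T(u)$ and $\mu\ge0$, consider the auxiliary problem
$$\min_{v\in K}\ \rho\langle\xi,v-u\rangle+\tfrac12\|v-u\|^2+\bigl(\mu+\tfrac12\bigr)\|v-u\|_1.\tag{3.9}$$
It has a solution by coercivity. As in [1, 18], we alternate an auxiliary problem with a selection from Lemma 1. Here the penalty increases during the iteration.

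**Algorithm 1.** Given $u_0\in K$ and $\xi_0\in T(u_0)$, choose an integer $k_0\ge0$ with $q^{k_0}\rho\|\xi_0\|\le\sqrt n$, and put $\mu_k=\max\{k-k_0,0\}$. For $k=0,1,\dots$, let $u_{k+1}$ solve (3.9) with the data $(u_k,\xi_k,\mu_k)$. Stop if $u_{k+1}=u_k$. Otherwise use (3.8) and Lemma 1 to choose $\xi_{k+1}\in T(u_{k+1})$ with
$$\|u_{k+1}-u_k-\rho(\xi_{k+1}-\xi_k)\|\le q\|u_{k+1}-u_k\|.\tag{3.10}$$

We measure progress by the residual
$$R_k(\mu)=\operatorname{dist}\bigl(-\rho\xi_k,\ N(u_k)+\mu Q\bigr).$$

**Proposition 2.** *Let $K$ be integrally convex, let $T$ satisfy (3.8), and put $d=u_{k+1}-u_k$ in Algorithm 1. Then*
$$-\rho\xi_k-d\in N(u_{k+1})+(\mu_k+1)Q,\qquad\|d\|\le R_k(\mu_k).\tag{3.11}$$
*If $d\ne0$, then also*
$$R_{k+1}(\mu_k+1)\le qR_k(\mu_k).\tag{3.12}$$

*Proof.* The even function $\varphi(t)=\frac12t^2+(\mu_k+\frac12)|t|$ satisfies $\varphi(t+1)-\varphi(t)=t+\mu_k+1$ for integers $t\ge0$. Lemma 3 therefore gives a vector $z$ with
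$$-(\rho\xi_k+d+z)\in N(u_{k+1}),\qquad|z_i|\le\mu_k+1,\qquad z_id_i\ge\mu_k|d_i|.$$
This proves the inclusion in (3.11).

Testing the normal vector at $u_k$, and then using the definition of $R_k$, we obtain
$$\|d\|^2+\mu_k\|d\|_1\le-\rho\langle\xi_k,d\rangle\le\mu_k\|d\|_1+R_k(\mu_k)\|d\|.$$
Hence $\|d\|\le R_k(\mu_k)$. Finally, (3.10) and the inclusion in (3.11) give $R_{k+1}(\mu_k+1)\le q\|d\|$. □

**Theorem 2.** *Let $K\subset\mathbb Z^n$ be integrally convex, possibly infinite, and let $T:K\to C(\mathbb R^n)$ satisfy (3.8). Put*
$$J=\left\lceil\frac{\ln\bigl(2\sqrt n/(1-q)\bigr)}{\ln(1/q)}\right\rceil.$$
*Then Algorithm 1 stops at an index $k\le k_0+J$, and $(u_k,\xi_k)$ solves (3.1) for every $\gamma\ge(J+1)/\rho$.*

*Proof.* Suppose that the algorithm reaches the index $k_0+J$. For $k<k_0$, inequality (3.12) gives
$$R_{k+1}(0)\le R_{k+1}(1)+\sqrt n\le qR_k(0)+\sqrt n.$$
Since $R_0(0)\le\rho\|\xi_0\|$, it follows that
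$$R_{k_0}(0)\le\sqrt n+\frac{\sqrt n}{1-q}<\frac{2\sqrt n}{1-q}.$$
For $k\ge k_0$ we have $\mu_{k+1}=\mu_k+1$. Applying (3.12) $J$ times yields $R_{k_0+J}(J)<1$. By (3.11), the next displacement is an integer vector of norm less than one, so it vanishes.

Thus the algorithm stops at some $k\le k_0+J$. At that index, (3.11) gives $-\rho\xi_k\in N(u_k)+(J+1)Q$, and (3.2) follows. □

On binary sets the contraction condition can always be arranged.

**Corollary 2.** *Let $K\subset\{0,1\}^n$, and let $T:K\to C(\mathbb R^n)$ be $M$-Lipschitz with constant $L$. Then (3.1) has a solution for every $\gamma\ge L(7+\log_2n)$.*

*Proof.* The operator $\widetilde T(u)=T(u)+L(2u-\mathbf 1)$ satisfies (3.8) with $\rho=1/(2L)$ and $q=1/2$. By Theorem 2, its problem is solvable with the constant $L(8+\log_2n)$. It remains to use the identity
$$\langle2u-\mathbf 1,v-u\rangle=-\|v-u\|^2,\qquad u,v\in\{0,1\}^n.\tag{3.13}$$
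□

In this case each auxiliary problem is a linear optimization over $K$. With the least admissible $k_0$, only $O(\log(n+1)+\log(1+\|\xi_0\|/L))$ of them are needed.

The next example shows that nonconvex values force the logarithm already on the full cube.

**Example 3.** Let $K=\{0,1\}^n$ and $a_j=\ln\frac{n+1-j}{j}$ for $1\le j\le n$. Define
$$T(u)=\bigl\{\xi:\bigl((2u_i-1)\xi_i\bigr)_{i=1}^n\text{ is a permutation of }a\bigr\}.$$
Every $\xi\in T(u)$ has a coordinate with $(2u_i-1)\xi_i=\ln n$. Switching $u_i$ shows that (3.1) has no solution for $\gamma<\ln n$.

We claim that $T$ is $M$-Lipschitz with constant $6$. Let $u$ and $v$ differ in $s\ge1$ coordinates, let $\xi\in T(u)$, and let $b$ be the decreasing rearrangement of $((2v_i-1)\xi_i)_i$. Then $\operatorname{dist}(\xi,T(v))\le\|b-a\|$.

Up to order, $b$ arises from $a$ by $s$ changes of sign. Thus $b_j\le a_{j-s}$ when $j>s$. Also, $b_j$ is at most the $j$th largest of the numbers $|a_i|$, which is $a_{\lceil j/2\rceil}$. With $k=\min\{s,\lfloor j/2\rfloor\}$, we obtain
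$$b_j-a_j\le a_{j-k}-a_j\le\ln\Bigl(1+\frac{2s}j\Bigr)+\ln\Bigl(1+\frac{2s}{n+1-j}\Bigr).$$
Since $a_{n+1-j}=-a_j$, the same argument for $-b$ bounds $a_j-b_j$ by the last expression as well. Therefore
$$\|b-a\|\le2\Bigl(\int_0^\infty\ln^2\Bigl(1+\frac{2s}t\Bigr)dt\Bigr)^{1/2}=2\pi\sqrt{\frac{2s}3}<6\|u-v\|.$$

So Corollary 2 has the optimal order. Moreover, for any $q\in(0,1)$, the operator $T(u)+\frac3q(2u-\mathbf 1)$ satisfies (3.8) with $\rho=q/6$. By (3.13), its problem has no solution when $\rho\gamma<\frac q6\ln n$. Hence Theorem 2 has the optimal order for each fixed $q$.

For single-valued operators on binary sets, the threshold can be found exactly. Completing the square shows that $u$ solves (3.1) if and only if $u\in P_K(u-T(u)/(2\gamma))$. This leads to the usual projection method.

**Algorithm 2.** Let $u_0\in K$. For $k=0,1,\dots$, stop if $u_k\in P_K(u_k-T(u_k)/(2\gamma))$. Otherwise choose $u_{k+1}$ in this set.

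Every step that is taken satisfies
$$\langle T(u_k),u_k-u_{k+1}\rangle>\gamma\|u_k-u_{k+1}\|^2.\tag{3.14}$$

We exclude cycles by means of a discrete $H^{1/2}$ energy. On scalar or vector sequences indexed by $\mathbb Z/p\mathbb Z$, where $p\ge2$, put
$$(Sx)_t=x_{t+1},\qquad\Delta=(I-S)^*(I-S),\qquad\mathcal E(x)=\langle x,\Delta^{1/2}x\rangle.$$
The spectral theorem gives
$$\Delta^{1/2}=\frac1\pi\int_0^\infty a\Delta(aI+\Delta)^{-1}\,\frac{da}{a^{3/2}}.\tag{3.15}$$
The entries of $(aI+\Delta)^{-1}$ are nonnegative, by its Neumann series in $S+S^{-1}$. Since $\Delta(aI+\Delta)^{-1}=I-a(aI+\Delta)^{-1}$, the symmetric matrix $\Delta^{1/2}$ has nonpositive off-diagonal entries. Its row sums vanish. Thus
$$\mathcal E(x)=\sum_{0\le s<t<p}c_{st}\|x_s-x_t\|^2,\qquad c_{st}\ge0.\tag{3.16}$$

Define
$$\Gamma(m)=\frac1\pi\int_0^\infty\frac{\tanh ms}{\sinh s}\,ds,\qquad m>0.$$
This function is increasing and concave, and $\Gamma(m)=\frac1\pi\ln m+O(1)$ for $m\ge1$.

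The following is a chessboard estimate of the kind obtained in [10] by reflection positivity. We give a direct proof.

**Lemma 4.** *Let $b:\mathbb Z/p\mathbb Z\to\{-\frac12,\frac12\}$ be nonconstant, with maximal cyclic runs of equal values of lengths $m_1,\dots,m_k$. Then*
$$\mathcal E(b)\le\sum_{i=1}^k\Gamma(m_i),$$
*with equality if all the lengths are equal.*

*Proof.* For $a>0$,
$$\langle b,a\Delta(aI+\Delta)^{-1}b\rangle=\min_\phi\Bigl\{\sum_t(\phi_{t+1}-\phi_t)^2+a\sum_t(b_t-\phi_t)^2\Bigr\}.\tag{3.17}$$
For a single run of length $m$, consider
$$e_a(m)=\min_{\phi\in\mathbb R^m}\Bigl\{2\phi_1^2+2\phi_m^2+\sum_{t=1}^{m-1}(\phi_{t+1}-\phi_t)^2+a\sum_{t=1}^m\bigl(\tfrac12-\phi_t\bigr)^2\Bigr\}.$$
With the conventions $\phi_0=-\phi_1$ and $\phi_{m+1}=-\phi_m$, the optimality equations are
$$2\phi_t-\phi_{t-1}-\phi_{t+1}=a\bigl(\tfrac12-\phi_t\bigr),\qquad1\le t\le m.$$
Write $a=4\sinh^2s$ with $s>0$. The solution and the minimum value are
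$$\frac12-\phi_t=\frac{\cosh((2t-m-1)s)}{2\cosh s\,\cosh ms},\qquad e_a(m)=\frac a2\sum_{t=1}^m\Bigl(\frac12-\phi_t\Bigr)=\tanh s\,\tanh ms.$$

Place these minimizers on the runs of $b$, with the signs of $b$. At the junctions, use $(x+y)^2\le2x^2+2y^2$. This bounds (3.17) by $\sum_ie_a(m_i)$. If all lengths agree, the junction inequalities are equalities and the resulting sequence satisfies the optimality equations of (3.17), so the bound is attained.

Now integrate according to (3.15), using $a^{-3/2}\,da=(\cosh s/\sinh^2s)\,ds$. □

We conclude with the exact threshold.

**Theorem 3.** *For $n\ge1$ and $L,\gamma>0$, the following statements are equivalent.*

*(a) $\gamma\ge L\,\Gamma(n)$.*

*(b) For every nonempty $K\subset\{0,1\}^n$ and every $L$-Lipschitz $T:K\to\mathbb R^n$, every run of Algorithm 2 stops.*

*(c) Problem (3.1) has a solution for all such $K$ and $T$.*

*(d) Problem (3.1) has a solution for every such $K$ and every affine, strongly monotone, $L$-Lipschitz $T:\mathbb R^n\to\mathbb R^n$.*

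*Moreover,*
$$\Gamma(n)=\frac1{2n}\sum_{k=1}^n\csc\frac{(2k-1)\pi}{2n}.\tag{3.18}$$

*Proof.* The implications (b)⇒(c)⇒(d) are immediate.

*(a)⇒(b).* An infinite run contains a cycle $u=(u_t)$ of some length $p\ge2$. Put $\xi_t=T(u_t)$ and
$$D=\sum_t\|u_t-u_{t+1}\|^2\ge p.$$
By (3.16), $\mathcal E(\xi)\le L^2\mathcal E(u)$. Summing (3.14) and applying the Cauchy–Schwarz inequality in the Fourier basis, we obtain
$$\gamma D<\langle\xi,(I-S)u\rangle\le\mathcal E(\xi)^{1/2}\mathcal E(u)^{1/2}\le L\,\mathcal E(u).$$

The energy is additive over coordinates and is unchanged by adding constants. The nonconstant coordinates of $u$ have exactly $D$ runs in total, and the lengths of these runs sum to at most $np\le nD$. Lemma 4, together with the concavity and monotonicity of $\Gamma$, gives $\mathcal E(u)\le D\,\Gamma(n)$. Hence $\gamma<L\Gamma(n)$, contrary to (a).

*(d)⇒(a).* We use a discrete Hilbert transform, of the type that governs triangular truncation of matrices [14]. Let
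$$A(y_1,\dots,y_n)=(-y_n,y_1,\dots,y_{n-1}).$$
This map is orthogonal and $A^n=-I$. Therefore $B=(2I-A-A^{-1})^{1/2}$ is positive definite and commutes with $A$. The matrix $U=(I-A)B^{-1}$ is orthogonal, with symmetric part $B/2$. Hence
$$T(u)=LU\bigl(u-\tfrac12\mathbf 1\bigr)$$
is affine, strongly monotone and $L$-Lipschitz.

For $t\in\mathbb Z/2n\mathbb Z$, put $x_t=\frac12A^t\mathbf 1$ and $u_t=x_t+\frac12\mathbf 1$, and let $K$ be the set of the points $u_t$. Then $K\subset\{0,1\}^n$, $\|u_t-u_{t+1}\|=1$, and
$$\langle T(u_t),u_t-u_{t+1}\rangle=L\langle Ux_t,(I-A)x_t\rangle=L\langle Bx_t,x_t\rangle=L\langle Bx_0,x_0\rangle.$$

Since $(Sx)_t=Ax_t$, we have $(\Delta^{1/2}x)_t=Bx_t$, and so $\mathcal E(x)=2n\langle Bx_0,x_0\rangle$. Each coordinate of $x$ consists of two runs of length $n$. The equality case of Lemma 4 gives $\mathcal E(x)=2n\Gamma(n)$. Thus $\langle Bx_0,x_0\rangle=\Gamma(n)$, and no point of $K$ solves (3.1) when $\gamma<L\Gamma(n)$.

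Finally, the eigenvalues of $A$ are $\omega_k=e^{(2k-1)\pi\mathrm i/n}$, with unit eigenvectors $n^{-1/2}(\omega_k^{-j})_{j=1}^n$. The corresponding coefficients of $x_0$ have squared moduli $1/(n|1-\omega_k|^2)$, and $B$ has eigenvalues $|1-\omega_k|$. Hence
$$\Gamma(n)=\langle Bx_0,x_0\rangle=\frac1n\sum_{k=1}^n\frac1{|1-\omega_k|},$$
which is (3.18). □
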